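\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{The Price of Robust Nonstochastic Control\\ Is Set by the Number of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of an unknown linear dynamical system whose perturbations may react to the controller and grow with the trajectory, as deviations from linearity do. No stabilizing controller is given, and the system need not be controllable. We give an efficient deterministic controller whose robustness and $\ell_2$-gain are both independent of the state dimension. With $n$ inputs, it tolerates an $\tilde\Omega(1/\sqrt n)$ fraction of the model error tolerated by the $H_\infty$ controller that knows the system. We also determine the cost of tolerating more. For fixed bounds on the conditioning of the system, and any fraction $\rho$ below an absolute constant, the best possible gain $\Gamma$ satisfies $\log\log\Gamma=\Theta(\log n+\rho^2n)$ in every state dimension.
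\end{abstract}

\section{Introduction}
Nonstochastic control \cite{HKS20} seeks controllers that work when the system is unknown and an adversary picks the perturbations. The model is
\begin{equation}\label{e:lds}
x_t=Ax_{t-1}+Bu_{t-1}+w_t,
\end{equation}
with state $x_t\in\reals^m$ and input $u_t\in\reals^n$. One purpose of the adversarial term $w_t$ is to absorb whatever the linear model gets wrong. The guarantee of \cite{HKS20}, however, needs $w_t$ to be bounded and fixed in advance. It also needs a controllable system and a stabilizing controller to start from. An error of modelling behaves differently: {\bf it depends on what the controller does, and it grows with the trajectory}. Random inputs do not average it out, and large inputs do not drown it.

Write $z_t=(x_t,u_t)$. Such errors are described by the condition
$$\|w_{1:t}\|\le h\|z_{1:t-1}\|+W\qquad\text{for all }t,$$
where $h$ is the relative model error and $W$ is the unknown size of the external disturbance. A controller has gain $\Gamma$ if it ensures $\|z_{1:T}\|\le\Gamma W$. Suppose that the system is known, and that its $H_\infty$ controller achieves $\|z\|\le\gamma\|w\|$. Then the small-gain theorem \cite{Z66} gives a finite gain for every $h<1/\gamma$. So $\rho=h\gamma$ is the fraction of the known-system margin that a learner retains.

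\medskip
\noindent\fbox{\parbox{0.98\textwidth}{
{\bf Robust Nonstochastic Control:} Given only that the system is stabilizable, keep a single trajectory bounded under adversarial model errors as large as a fraction $\rho$ of the known-system margin, with the smallest possible gain.}}
\medskip

Exhaustive search solves this problem with doubly exponential gain \cite{CP88}. An efficient controller is known for fully actuated systems, with $h=\Theta(1/\sqrt m)$ and gain exponential in $m$ \cite{CGHM21}. That work names underactuated systems as its main open problem, and asks whether an efficient controller can have robustness independent of the dimension. We show that the state dimension affects neither the robustness nor the gain, and we determine how the number of inputs does.

\begin{theorem}[Informal Statement]
Let $\kappa$ bound the size of the system matrices. There is an efficient deterministic controller with
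$$\rho=\Omega\Big(\frac1{\sqrt n\,\log^2(2\kappa\gamma)}\Big)\qquad\text{and}\qquad\Gamma=\exp(\poly(n,\kappa,\gamma)),$$
whatever the state dimension. For fixed $\kappa,\gamma$ and every $\rho$ below an absolute constant, the optimal gain satisfies
$$\log\log\Gamma=\Theta(\log n+\rho^2n).$$
\end{theorem}

A single-input system of any size can therefore be controlled efficiently, from scratch, with the known-system margin up to a polylogarithmic factor. For many inputs, $\rho\asymp\sqrt{\log n/n}$ is the limit of singly exponential gain, and at constant $\rho$ a doubly exponential gain is unavoidable.

\subsection{Technical Outline}
The matrices $A,B$ cannot be identified here, because the adversary can imitate nearby systems forever. An estimate that fits the data may also fail to be stabilizable. We learn a different object: a positive semidefinite quadratic form $Q$ that measures how much perturbation a trajectory requires. The form is updated by the perceptron rule, so each round must find a signal on which $Q$ is too large or too small.

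An eigenvalue count separates three cases. If $Q$ has the right number of cheap directions, it yields a controller, and any large growth under that controller shows that $Q$ is too large. If it has too few, one short experiment shows the same. The difficult case is that $Q$ has too many cheap directions, so that it describes a system that cannot be controlled robustly. We must then show that $Q$ is too \emph{small}, although an observed trajectory only ever bounds its own perturbation from above. We argue by dimension. The unperturbed trajectories of length $\ell$ form a space of dimension $n\ell$. If experiments confirm that an $n\ell$-dimensional space is close to it, every direction orthogonal to that space must be expensive.

Confirming one basis vector at a time would lose a factor $\sqrt{n\ell}$ in robustness. We use shift invariance to reduce the task to signals localized at one frequency and one time scale. A determinant argument shows that only $\tilde O(n)$ directions matter at each frequency and scale, however large the state is. Testing nets on groups of $k$ of these directions costs $e^{O(k)}$ experiments and loses $\tilde O(\sqrt{n/k})$, which gives the trade-off. Finally, some correct form differs from our initial guess by a matrix whose rank does not depend on $m$. This removes $m$ from the number of updates, and hence from the gain.

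\subsection{Related Work}
\paragraph{Nonstochastic control:} Regret bounds under bounded adversarial perturbations were proved for known systems in \cite{ABHKS19}, and for unknown systems that are stable or come with a stabilizing controller in \cite{HKS20,SSH20,S20}. Chen and Hazan \cite{CH21} dispense with the stabilizing controller for controllable systems, at a cost exponential in the state dimension. Their exponential lower bound for randomized controllers uses as many inputs as states. We measure gain rather than regret, since stability itself is in question once perturbations scale with the trajectory.

\paragraph{Control with model error:} The fragility of adaptive controllers was pointed out in \cite{RVAS82}, and finite gain was obtained by exhaustive search in \cite{CP88}. The closest work is that of Chen, Ghai, Hazan and Megretski \cite{CGHM21}. Our perturbation model extends theirs by letting the error depend on the inputs too. From them and from \cite{CH21} we take probes that dominate the past. From them we also take restarts to handle an unknown $W$, and the observation that probing on a net buys robustness. For fully actuated systems their gain bound is better than ours, and their margin has no logarithmic loss.

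\paragraph{Minimax adaptive control:} Gain guarantees are known for finite sets of models \cite{R21,KR24}, and exact solutions for special families \cite{R26,H26}. Discarding hypotheses that the data contradict is the principle of unfalsified control \cite{ST97} and of consistent model chasing \cite{HLDY21}. Without model error, and under spectral assumptions, \cite{HWQ22} reduces the dependence on the state dimension by learning only the unstable subspace.

\paragraph{Techniques:} Reading $H_\infty$ controllers off the inertia of an indefinite form is classical \cite{HSK99}, as is comparing systems by the angle between their trajectory spaces \cite{GS90}. Lemma~\ref{l:kernel} is a finite-horizon analogue of the reproducing kernel test for Hankel operators \cite{B84}. We also use the perceptron argument \cite{N62} and the decay of inverses of banded matrices \cite{DMS84}. We prove the versions that we need.

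\section{Problem Definition}
\subsection{The System}
We allow any order $p\ge1$:
$$x_t=\sum_{i=1}^p(A_ix_{t-i}+B_iu_{t-i})+w_t,\qquad z_t=(x_t,u_t)=0\ \text{ for }t\le0.$$
The learner sees $x_t$ and then chooses $u_t$. The case $p=1$ is \eqref{e:lds}. Larger $p$ covers input--output models, in which $x_t$ is a measured output. An initial state is accounted for by $w_1$. Norms are Euclidean for vectors and signals, and spectral for matrices unless marked $F$.

Put $R_0=[I,0]$, $R_i=-[A_i,B_i]$ and $R(q)=\sum_{i=0}^pR_iq^i$. We identify a power series in $q$ with the causal convolution by its coefficients. The dynamics then read $Rz=w$.

\begin{assumption}\label{a:size}
The coefficients satisfy $\sum_{i=0}^p\|R_i\|\le\kappa$.
\end{assumption}

\begin{assumption}\label{a:stab}
There is a real power series $\Phi$ with $R(q)\Phi(q)=I$ and $\|\Phi(q)\|\le\gamma$ for all complex $|q|<1$.
\end{assumption}

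Assumption~\ref{a:stab} holds whenever some linear time-invariant controller achieves $\|z\|\le\gamma\|w\|$: take $\Phi$ to be its closed-loop map. Every stabilizable pair $(A,B)$ satisfies it for some $\gamma$. For example, if a $(\kappa_0,\gamma_0)$-strongly stable controller in the sense of \cite{HKS20} exists, then $\gamma=2\kappa_0^3/\gamma_0$ will do. Note that $\kappa,\gamma\ge1$.

\begin{assumption}\label{a:know}
The learner knows $p$ and an integer $\Lambda\ge4p\kappa^2\gamma^2$.
\end{assumption}

The learner does not need $\gamma$ itself. Our upper bound may therefore be read with $\gamma$ equal to the optimal $H_\infty$ level of the system at hand.

\subsection{Robustness and Gain}
\begin{definition}[Robust Gain]
A controller is $\rho$-robust with gain $\Gamma$ if, for every $T$ and $W\ge0$, every closed-loop trajectory with
\begin{equation}\label{e:pert}
\|w_{1:t}\|\le\frac\rho\gamma\|z_{1:t-1}\|+W\qquad\text{for all }t\le T
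\end{equation}
satisfies $\|z_{1:T}\|\le\Gamma W$.
\end{definition}

Nothing else is assumed about $w$, and the learner knows neither $T$ nor $W$. Condition~\eqref{e:pert} covers sector-bounded nonlinearities, small time variations and unmodelled dynamics.

\paragraph{Objective} We want one controller that is $\rho$-robust, with the same gain, on every system that satisfies the assumptions. Running time counts real arithmetic operations and eigendecompositions. Efficient means polynomial in $m,n,\Lambda$ per time step.

\section{Preliminaries}
Throughout, $0<\rho\le10^{-4}$ unless stated otherwise, and
$$L=(8\Lambda)^4,\qquad J=\lfloor\log_2L\rfloor+2,\qquad \varepsilon_\ell=64\rho^2(1+\ell/L).$$
Thus $J=O(\log\Lambda)$, and $\varepsilon_\ell\le128\rho^2$ for $\ell\le L$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $\Pi_V^\perp=I-\Pi_V$. We have not optimized constants.

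\subsection{Signals and Trajectories}
Let $\cZ_\ell$ be the space of signals $z=(z_1,\dots,z_\ell)$, and let $\cU_\ell$ be the subspace with $x_1=0$. The unperturbed trajectories form the space $\cG_\ell=\{z\in\cZ_\ell:Rz=0\}\subseteq\cU_\ell$. They are parameterized by their inputs, so $\dim\cG_\ell=n\ell$. On every horizon $\|R\|\le\kappa$ and $\|\Phi\|\le\gamma$. Since $z-\Phi Rz\in\cG_\ell$,
\begin{equation}\label{e:dist}
\dist(z,\cG_\ell)\le\gamma\|Rz\|.
\end{equation}

\begin{lemma}\label{l:disc}
Let $\sigma=1+1/\Lambda$. Then $\sum_i\|R_i\|\sigma^i\le2\kappa$, and $R$ has a real analytic right inverse $\Psi$ with $\|\Psi(q)\|\le2\gamma$ on the disc $|q|<\sigma$.
\end{lemma}
\begin{proof}
We have $\sigma^p-1\le2p/\Lambda\le1/(2\kappa\gamma)$. This gives the first claim, and it gives $\|R(q)\Phi(q/\sigma)-I\|\le1/2$ for $|q|<\sigma$. Take $\Psi(q)=\Phi(q/\sigma)\,(R(q)\Phi(q/\sigma))^{-1}$.
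\end{proof}

\subsection{Parameterization of the Model}
For $z\in\cZ_\ell$ let $\zeta_t(z)=(z_t,\dots,z_{t-p})$, padded with zeros. A model is a symmetric matrix in the convex set $\cQ=\{Q:0\preceq Q\preceq\frac\Lambda{2p}I\}$. It defines a seminorm on signals of any length by
$$\|z\|_Q^2=\sum_{t=1}^\ell\zeta_t^\top Q\zeta_t=\langle Q,\Sigma(z)\rangle,\qquad\text{where }\Sigma(z)=\sum_{t=1}^\ell\zeta_t\zeta_t^\top.$$
We have $\|z\|_Q^2\le\Lambda\|z\|^2$ and $\|\Sigma(z)\|_F\le2p\|z\|^2$. The initial model $Q_0$ is given by $\zeta_t^\top Q_0\zeta_t=\|x_t\|^2$.

Prepending a zero step changes neither $\|z\|$ nor $\|z\|_Q$. With this identification we have a chain
\begin{equation}\label{e:chain}
\cU_1\subset\cZ_1\subset\cU_2\subset\dots\subset\cU_L\subset\cZ_L.
\end{equation}

\begin{definition}[Split]
The space $\cU_\ell$ or $\cZ_\ell$ is split by $Q$ if the form $\|\cdot\|_Q^2$ on it has exactly $n\ell$ eigenvalues in $[0,\varepsilon_\ell]$, and all its other eigenvalues exceed $1/4$.
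\end{definition}

\subsection{Feedback from a Model}
Let $F_\alpha(z)=\|z\|_Q^2-\alpha\|z\|^2$. We use the same symbol for the bilinear form. The next lemma says how to respond to an unexpected state $e$ when $j$ steps remain.

\begin{lemma}[Responses]\label{l:resp}
Let $\cU_j$ and $\cZ_j$ be split, and let $\varepsilon_j+\mu\le\alpha\le1/4-\mu$ with $\mu>0$. For each $e\in\reals^m$ there is a unique $\nu_je\in\cZ_j$ that has first state $e$ and is $F_\alpha$-orthogonal to $\cU_j$. It satisfies
$$\|\nu_je\|\le(1+\Lambda/\mu)\|e\|\qquad\text{and}\qquad F_\alpha(\nu_je)\ge\mu\|e\|^2.$$
\end{lemma}
\begin{proof}
Let $F_\cZ$ and $F_\cU$ be the matrices of $F_\alpha$ on the two spaces. Each has exactly $nj$ negative eigenvalues, and all their eigenvalues have modulus in $[\mu,\Lambda]$. Let $\hat e$ be the signal with first state $e$ and all other entries zero. Then
\begin{equation}\label{e:nu}
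\nu_je=\hat e-F_\cU^{-1}\Pi_{\cU_j}F_\cZ\hat e,
\end{equation}
which gives the first bound. The form $e\mapsto F_\alpha(\nu_je)$ is the Schur complement of $F_\cU$ in $F_\cZ$. By additivity of inertia it is positive definite. Its inverse is a principal block of $F_\cZ^{-1}$, and so has norm at most $1/\mu$.
\end{proof}

\section{The Algorithm}
The controller is a sequence of experiments (Algorithm~\ref{alg:exp}). An experiment scales a plan $y$ so that it dominates the past, follows it, and corrects it with the responses $\nu_j$. The signal $z$ that it returns is its \emph{record}: the trajectory that occurred during the experiment, divided by the scale $a$, with its first state replaced by zero. We say that a record \emph{refutes} $Q$ if
$$\|z\|_Q\ge4\rho(\|z\|+1).$$
In particular, it does so if $\|z\|\ge1$ and $F_\alpha(z)\ge0$ for some $\alpha\ge64\rho^2$.

Suppose that $\cZ_\ell$ is the first space in \eqref{e:chain} that is not split. Let $E\subseteq\cU_\ell$ be the span of the $n\ell$ lowest eigenvectors of $\|\cdot\|_Q^2$ on $\cU_\ell$. By interlacing, the form has at least $n\ell$ eigenvalues in $[0,\varepsilon_\ell]$ on $\cZ_\ell$. As $\cZ_\ell$ is not split, it has more than $n\ell$ eigenvalues in $[0,1/4]$. So there is a unit vector $v\in\cZ_\ell$ with $v\perp E$ and $\|v\|_Q^2\le1/4$. We call $v$ a \emph{witness}.

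\begin{algorithm}[ht]
\caption{Robust control by learning a quadratic form.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $p,\Lambda,\rho$. Set $N=\lceil nL^4\rho^{-5}\rceil$ and $\eta=\rho^2/(4p^2)$.
\STATE Play $u_t=0$ until a nonzero state appears.
\FOR{epoch $=1,2,\dots$}
\STATE Set $Q=Q_0$.
\FOR{round $=1,\dots,N$}
\STATE Find the first space in \eqref{e:chain} that $Q$ does not split.
\STATE \textbf{\underline{Case 1:} there is none.} Let $z=\textsc{Experiment}(0,1/8,\infty)$ and $G=\Sigma(z)/\|z\|^2$.
\STATE \textbf{\underline{Case 2:} it is $\cU_\ell$.} With $y$ from Lemma~\ref{l:explore}, let $z=\textsc{Experiment}(y,\varepsilon_\ell,\ell)$ and $G=\Sigma(z)/\|z\|^2$.
\STATE \textbf{\underline{Case 3:} it is $\cZ_\ell$.} Run $\textsc{Experiment}(y,1/8,\ell)$ for each $y$ in the test set $\cT$ of Section~\ref{s:cert}. If some record $z$ refutes $Q$, let $G=\Sigma(z)/\|z\|^2$. Otherwise let $G=-\Sigma(v)$ for a witness $v$.
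\STATE Replace $Q$ by the Frobenius projection of $Q-\eta G$ onto $\cQ$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Experiment}(y,\alpha,\ell)$. Steps are numbered from the start of the experiment.}\label{alg:exp}
\begin{algorithmic}
\STATE Observe the current state. Let $H$ be the norm of all states and inputs so far, and let $a=\Lambda H/\rho$.
\STATE Set $z=y$, and play $a$ times the input of $z_1$.
\FOR{$t=2,3,\dots$, as long as $t\le\ell$}
\STATE Observe the state $x$, and let $e_t$ be $x/a$ minus the state of $z_t$.
\STATE If $\ell=\infty$ and $\sum_{s\le t}\|e_s\|^2\ge32\Lambda$, set $\ell=t+L-1$.
\STATE Let $j=\min(L,\ell-t+1)$. Add $\nu_je_t$, computed at level $\alpha$, to the steps $t,\dots,t+j-1$ of $z$.
\STATE Play $a$ times the input of $z_t$.
\ENDFOR
\STATE Return $z$.
\end{algorithmic}
\end{algorithm}

All the responses used are defined, because Cases 2 and 3 only need $j\le\ell-1$. Lemma~\ref{l:resp} applies with $\mu=1/16$ in Cases 1 and 3, and with $\mu=64\rho^2/L$ in Case 2. In Cases 2 and 3 the corrections are pairwise $F_\alpha$-orthogonal, since $\cZ_{j-1}\subset\cU_j$. With $\cZ_0=\{0\}$, in these cases
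\begin{equation}\label{e:track}
z-y\in\cZ_{\ell-1}\qquad\text{and}\qquad F_\alpha(z-y)\ge0.
\end{equation}
The experiment of Case 1 may never end.

Increasing $\rho$ only enlarges the set of allowed perturbations. We therefore always run the algorithm with $\rho\ge2^{-27}/(\sqrt nJ^2)$, raising $\rho$ to this value if necessary.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:size}, \ref{a:stab} and \ref{a:know} hold, and let $0\le\rho\le10^{-4}$. Put $\xi=\rho^2nJ^4$ if $\rho\le2^{-21}/J$, and $\xi=nL$ otherwise. Then Algorithm~\ref{alg:main} is $\rho$-robust with a gain $\Gamma$ that does not depend on $m$ and satisfies
$$\log\Gamma\le\poly(n,\Lambda)\,e^{O(\xi)}.$$
It takes time $\poly(m,n,\Lambda)\,e^{O(\xi)}$ per step.
\end{theorem}

\section{Gain Analysis}
Fix $T$, $W$ and a trajectory that satisfies \eqref{e:pert}. All statements below concern times up to $T$. Call an experiment \emph{reliable} if it starts with $H\ge W$. Since $H$ never decreases, every experiment after a reliable one is reliable.

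\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q^\star$ be the model given by Lemma~\ref{l:target}. We claim that every completed round of reliable experiments has
\begin{equation}\label{e:cut}
\langle Q-Q^\star,G\rangle\ge\rho^2.
\end{equation}
In Cases 1 and 2 the record refutes $Q$, by Lemmas~\ref{l:regulate} and \ref{l:explore}. By Lemma~\ref{l:record}, a reliable record that refutes $Q$ satisfies
$$\|z\|_Q^2-\|z\|_{Q^\star}^2\ge(16-9)\rho^2(\|z\|+1)^2\ge\rho^2\|z\|^2,$$
which is \eqref{e:cut}. There remains Case 3 with no refutation. Then Lemma~\ref{l:target} and Theorem~\ref{thm:cert} give $\|v\|_{Q^\star}^2\ge\dist(v,\cG_\ell)^2\ge3/4$, whereas $\|v\|_Q^2\le1/4$. This proves \eqref{e:cut}.

We have $\|G\|_F\le2p$, and projecting onto $\cQ$ does not increase the distance to $Q^\star$. So each such round decreases $\|Q-Q^\star\|_F^2$ by at least $2\eta\rho^2-4p^2\eta^2=\rho^4/(4p^2)$. By Lemma~\ref{l:target}, at most $6nL^3\Lambda^2\rho^{-5}<N$ such rounds can follow a reset to $Q_0$. Hence an epoch that starts with $H\ge W$ is never completed.

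If no nonzero state appears by time $T$, there is nothing to prove. Otherwise the first epoch starts with $H\le W$, by \eqref{e:pert}. It follows that either the epoch in progress at time $T$ or the one before it started with $H\le W$. A round has at most $M=\poly(n,\Lambda)e^{O(\xi)}$ experiments, by Theorem~\ref{thm:cert}. Lemma~\ref{l:growth}, applied to at most $2NM$ experiments, gives
$$\|z_{1:T}\|\le2W(\Lambda/\rho)^{O(LNM)}.$$
This is the claimed gain, since $1/\rho\le\poly(n,\Lambda)$.

Each round lasts at least one step. It needs linear algebra in dimension at most $(m+n)L$ and an enumeration of $\cT$. In Case 1 it suffices to store $L+p$ steps of $z$ and running sums. This gives the running time.
\end{proof}

The obvious target for learning is the form $\gamma^2\|Rz\|^2$, but its distance from $Q_0$ can grow with $m$. We keep only the part of it that is relevant to states the inputs can reach.

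\begin{lemma}[A Nearby Correct Model]\label{l:target}
There is $Q^\star\in\cQ$ with $\|Q^\star-Q_0\|_F^2\le6nL^3\Lambda^2/(4p^2\rho)$ such that, for all $z\in\cZ_\ell$,
\begin{enumerate}
\item $\|z\|_{Q^\star}\ge\dist(z,\cG_\ell)$ if $\ell\le L$, and
\item $\|z\|_{Q^\star}\le2\gamma\|Rz\|+\rho\|z\|$ for every $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L'=\lceil L/\rho\rceil$, and let $\cX\subseteq\reals^m$ be the span of all states of all trajectories in $\cG_{L'}$. It is spanned by the states of the $n$ impulse responses, so $\dim\cX\le nL'$. Consider the signals $f\in\cZ_L$ whose states lie in $\cX$. Let $\cY\subseteq\reals^m$ be the span of the $L$ entries of $\Phi^\top f$ over all such $f$. Then $\dim\cY\le L^2(\dim\cX+n)\le2nL^2L'$. Define $Q^\star$ by
$$\zeta_t^\top Q^\star\zeta_t=\gamma^2\|\Pi_\cY(Rz)_t\|^2+\|\Pi_\cX^\perp x_t\|^2.$$
Its norm is at most $\gamma^2\kappa^2+1\le\Lambda/(2p)$, so $Q^\star\in\cQ$. The matrix $Q^\star-Q_0$ has norm at most $\Lambda/(2p)$ and rank at most $\dim\cX+\dim\cY\le6nL^3/\rho$. This gives the Frobenius bound.

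Let $\ell\le L$. All states of $\cG_\ell$ lie in $\cX$. So $\Pi^\perp_{\cG_\ell}z$ is the orthogonal sum of the state signal $\Pi_\cX^\perp x$ and a signal $f\perp\cG_\ell$ with states in $\cX$. By causality, padding $f$ with final zeros pads $\Phi^\top f$ with final zeros. Hence the entries of $\Phi^\top f$ lie in $\cY$. As $z-\Phi Rz\in\cG_\ell$,
$$\|f\|^2=\langle f,z\rangle=\langle f,\Phi Rz\rangle=\langle\Phi^\top f,\Pi_\cY Rz\rangle\le\gamma\|f\|\,\|\Pi_\cY Rz\|.$$
This proves the first claim.

For the second, let $\Theta=I-\Psi R$, with $\Psi$ from Lemma~\ref{l:disc}. Its norm on $|q|<\sigma$ is at most $1+4\kappa\gamma\le2\Lambda$, so its coefficients satisfy $\|\Theta_j\|\le2\Lambda\sigma^{-j}$. Since $R\Theta=0$, the columns of $\Theta$ are unperturbed trajectories. So the state part of $\Theta_j$ has range in $\cX$ for $j<L'$. Every $g\in\cG_\ell$ satisfies $g=\Theta g$. The component of its states orthogonal to $\cX$ therefore has norm at most
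$$\sum_{j\ge L'}2\Lambda\sigma^{-j}\|g\|=2\Lambda(\Lambda+1)\sigma^{-L'}\|g\|\le\frac{4\Lambda^3}{L'}\|g\|\le\rho\|g\|.$$
Taking $g=\Pi_{\cG_\ell}z$ and using \eqref{e:dist}, we get $\|\Pi_\cX^\perp x\|\le\gamma\|Rz\|+\rho\|z\|$. The second claim follows.
\end{proof}

Whatever the adversary does, a reliable record is close to an unperturbed trajectory.

\begin{lemma}[Records]\label{l:record}
The record of a reliable experiment satisfies $\gamma\|Rz\|\le\rho(\|z\|+1)$ and $\|z\|_{Q^\star}\le3\rho(\|z\|+1)$.
\end{lemma}
\begin{proof}
The trajectory up to the end of the experiment is the sum of a signal $z^-$ of norm $H$ and a delayed copy of $az$. During the experiment $aRz=w-Rz^-$. By \eqref{e:pert} and $W\le H$,
$$a\gamma\|Rz\|\le\rho(H+a\|z\|)+\gamma W+\gamma\kappa H\le\rho a\|z\|+\Lambda H=\rho a(\|z\|+1).$$
The second bound follows from Lemma~\ref{l:target}.
\end{proof}

The next two lemmas are algebraic. They hold for any sequence of observed states.

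\begin{lemma}[Exploration]\label{l:explore}
In Case 2, let $\alpha=\varepsilon_\ell$ and $\mu=64\rho^2/L$. One can compute $y\in\cU_\ell$ with $\|y\|\le1+\Lambda/\mu$ such that the record of $\textsc{Experiment}(y,\alpha,\ell)$ refutes $Q$.
\end{lemma}
\begin{proof}
On $\cZ_{\ell-1}$, the form $F_\alpha$ has exactly $m(\ell-1)$ positive eigenvalues, and all its eigenvalues have modulus at least $\mu$. The space $\cU_\ell$ has dimension $m(\ell-1)+n\ell$. By interlacing, $\|\cdot\|_Q^2$ has at least $m(\ell-1)$ eigenvalues above $1/4$ on it. As it is not split, fewer than $n\ell$ eigenvalues are at most $\varepsilon_\ell$. So $F_\alpha$ has more than $m(\ell-1)$ positive eigenvalues on $\cU_\ell$.

The Schur complement of the block $\cZ_{\ell-1}$, which is a form in the first input, therefore has a positive eigenvalue. As in \eqref{e:nu}, extend a unit eigenvector for it to a signal $y\in\cU_\ell$ that is $F_\alpha$-orthogonal to $\cZ_{\ell-1}$. Then $\|y\|\le1+\Lambda/\mu$ and $F_\alpha(y)>0$. By \eqref{e:track}, $F_\alpha(z)=F_\alpha(y)+F_\alpha(z-y)>0$. The first input of $z$ is a unit vector, so $\|z\|\ge1$.
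\end{proof}

\begin{lemma}[Regulation]\label{l:regulate}
In Case 1, if the experiment ends, its record refutes $Q$.
\end{lemma}
\begin{proof}
Here $\alpha=1/8$, $\mu=1/16$ and $\|\nu_j\|\le32\Lambda$. We first show that $\nu_Le$ is tiny at the end of its horizon. In \eqref{e:nu}, the signal $b=\Pi_{\cU_L}F_\cZ\hat e$ lives on the first $p+1$ steps and has norm at most $\Lambda\|e\|$. The matrix $F_\cU$ only couples steps at distance at most $p$. Let $Y=I-F_\cU^2/\Lambda^2$ and $i=(16\Lambda)^3=L/\Lambda$. Then
$$F_\cU^{-1}=\Lambda^{-2}F_\cU(I+Y+\dots+Y^{i-1})+F_\cU^{-1}Y^i,\qquad\|Y\|\le1-(16\Lambda)^{-2}.$$
The first term maps $b$ into the first $2ip+1\le L-p$ steps. So the last $p$ steps of $\nu_Le$ have norm at most $\theta\|e\|$, where $\theta=16\Lambda\exp(-16\Lambda)$.

Let $\ell$ be the final horizon, and write $z=\sum_tg_t$, where $g_t$ is the correction made at step $t$. Padding a signal with final zeros does not decrease $F_\alpha$, so $F_\alpha(g_t)\ge\|e_t\|^2/16$.

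Now let $s<t$. The terms of $F_\alpha(g_s,g_t)$ from steps within the horizon of $g_s$ sum to zero, by the orthogonality in Lemma~\ref{l:resp}. Other terms exist only if $g_s$ is a copy of $\nu_Le_s$ that ends before step $\ell$. They involve only its last $p$ steps, and they vanish if $t\ge s+2L$. Thus $|F_\alpha(g_s,g_t)|\le32\Lambda^2\theta\|e_s\|\|e_t\|\mathbf 1_{t<s+2L}$, and
$$F_\alpha(z)\ge\Big(\frac1{16}-128L\Lambda^2\theta\Big)\sum_t\|e_t\|^2\ge\frac1{32}\sum_t\|e_t\|^2\ge\Lambda.$$
We used $128L\Lambda^2\theta=2^{23}\Lambda^7\exp(-16\Lambda)\le1/32$, which holds since $\Lambda\ge4$. As $F_\alpha(z)\le\Lambda\|z\|^2$, we also have $\|z\|\ge1$.
\end{proof}

\begin{lemma}[Growth]\label{l:growth}
Let $H'$ be the norm of all states and inputs so far, at any moment from the start of an experiment to the start of the next. Then $W+H'\le(\Lambda/\rho)^{O(L)}(W+H)$.
\end{lemma}
\begin{proof}
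Every plan $y$ and every map $\nu_j$ has norm $(\Lambda/\rho)^{O(1)}$. Consider $V=W+H'+a\|z\|$, where $z$ is the current plan. Initially $V\le(\Lambda/\rho)^{O(1)}(W+H)$. By \eqref{e:pert}, a new state $x$ has norm at most $(\kappa+1)H'+W$. Moreover $a\|e_t\|\le\|x\|+a\|z\|$, and the input played is an entry of the updated $az$. So each step multiplies $V$ by at most $(\Lambda/\rho)^{O(1)}$. This settles Cases 2 and 3, where an experiment lasts at most $L$ steps.

In Case 1, each step is touched by at most $L$ corrections. As long as $\ell=\infty$, we therefore have $\|z\|^2\le L(32\Lambda)^3$ and $H'\le H+a\|z\|$, so that $V\le(\Lambda/\rho)^{O(1)}(W+H)$. After that, only $L$ steps remain.
\end{proof}

For persistent bounded disturbances, as in \cite{HKS20}, a change of scale turns the gain into a bound on every state.

\begin{corollary}\label{c:iss}
Suppose that $\|w_t\|\le\frac\rho{4\gamma}\|z_{t-1}\|+f_t$ for all $t$, for unknown numbers $f_t\ge0$. Let $\Gamma$ be the gain of Theorem~\ref{thm:main} for the bound $16\Lambda$, and let $\sigma=1+1/\Lambda$. There is a controller with the running time of that theorem that ensures, for all $T$,
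$$\|z_T\|\le\Gamma\Big(\sum_{t\le T}\sigma^{-2(T-t)}f_t^2\Big)^{1/2}\le\Gamma\sqrt{\Lambda+1}\,\max_{t\le T}f_t.$$
\end{corollary}
\begin{proof}
The signals $\sigma^tz_t$ and $\sigma^tw_t$ obey the system $R(\sigma q)$. By Lemma~\ref{l:disc}, this system satisfies the assumptions with $2\kappa$ and $2\gamma$. For it, \eqref{e:pert} holds with $W^2=\sum_{t\le T}\sigma^{2t}f_t^2$. Run Algorithm~\ref{alg:main} on the rescaled signals.
\end{proof}

\section{Certification via Few Experiments}\label{s:cert}
Fix a round in Case 3. Write $\cU=\cU_\ell$, $\cG=\cG_\ell$ and $d(y)=\dist(y,\cG)$. For a parameter $\beta$ set below, call $y\in\cU$ \emph{admissible} if
$$\|y\|^2+\beta^{-2}\|y\|_Q^2\le1.$$
We will always have $100\rho\le\beta\le1/25$. In particular, $y/\sqrt2$ is admissible for every unit vector $y\in E$. We use $1/2$-nets of unit spheres. In dimension $k$, a net of size $e^{O(k)}$ is obtained by normalizing the points of a grid. A linear map has norm at most twice its maximum on the net.

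If $\rho>2^{-21}/J$, we set $\beta=1/25$ and let $\cT$ be a net of the unit sphere of $E$, scaled by $1/\sqrt2$. In the main regime, $\rho\le2^{-21}/J$, we set
$$\beta=2^{11}\rho\sqrt J,\qquad r=2^{12}nJ^2,\qquad k=\lceil2^{19}\beta^2rJ\rceil=O(1+\rho^2nJ^4),$$
and build $\cT$ as follows.

Pass to complex signals, extending all forms to Hermitian forms. Let $S$ be the delay $(y_1,\dots,y_\ell)\mapsto(0,y_1,\dots,y_{\ell-1})$ on $\cU$. It is nilpotent, it preserves $\cG$, and it does not increase $\|\cdot\|$, $\|\cdot\|_Q$ or $d$. For $0<|\lambda|<1$ put
$$\phi_\lambda=(I-\lambda S)^{-1}(S-\bar\lambda I),\qquad D_\lambda=I-\phi_\lambda^*\phi_\lambda.$$
The identity $\|(I-\lambda S)y\|^2-\|(S-\bar\lambda I)y\|^2=(1-|\lambda|^2)(\|y\|^2-\|Sy\|^2)$ holds for every Hilbert seminorm. So $\phi_\lambda$ does not increase $\|\cdot\|$ or $\|\cdot\|_Q$ either, and $0\preceq D_\lambda\preceq I$.

Let $P$ be the inverse of the matrix of the form $\|y\|^2+\beta^{-2}\|y\|_Q^2$ on $\cU$. Since $\|P^{-1/2}SP^{1/2}\|\le1$, we have $SPS^*\preceq P$. Put $C=(P-SPS^*)^{1/2}$ and
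\begin{equation}\label{e:X}
X_\lambda=P-\phi_\lambda P\phi_\lambda^*=(1-|\lambda|^2)(I-\lambda S)^{-1}C^2(I-\bar\lambda S^*)^{-1}.
\end{equation}
The second equality is checked by multiplying by $I-\lambda S$ on the left and by its adjoint on the right. It shows that $0\preceq X_\lambda\preceq P$. Hence $X_\lambda^{1/2}c$ is admissible whenever $\|c\|\le1$.

Let $\cD$ be the set of the at most $8L$ points
$$\Big(1-\frac1{4K}\Big)e^{2\pi\mathrm ij/(4K)},\qquad K\in\{1,2,4,\dots\},\quad K\le L,\quad0\le j<4K.$$
The set $\cT$ consists of the real and imaginary parts of the following admissible vectors, for each $\lambda\in\cD$.
\begin{enumerate}
\item[(a)] The vectors $y_i/\sqrt2$, where $y_1,\dots,y_r\in E$ are top orthonormal eigenvectors of $\Pi_ED_\lambda\Pi_E$.
\item[(b)] The vectors $X_\lambda^{1/2}c$. Here $r$ top orthonormal eigenvectors of $X_\lambda$ are divided into at most $\lceil r/k\rceil$ groups of size at most $k$, and $c$ ranges over a net of the unit sphere in the span of each group.
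\end{enumerate}
If a space has dimension less than $r$, we take all its eigenvectors. We write $\eig_r$ for the $r$-th largest eigenvalue, read as $0$ if there are fewer than $r$.

\begin{theorem}[Certification]\label{thm:cert}
The set $\cT$ has size $\poly(n,\Lambda)e^{O(\xi)}$. If its experiments are reliable and no record refutes $Q$, then $\dist(v,\cG)^2\ge3/4$ for every unit vector $v\in\cZ_\ell$ orthogonal to $E$.
\end{theorem}
\begin{proof}
The size is immediate from the construction. It suffices to prove $\|\Pi_\cG^\perp\Pi_E\|\le1/2$. Indeed, $E$ and $\cG$ have equal dimension, so $\|\Pi_E^\perp\Pi_\cG\|=\|\Pi_\cG^\perp\Pi_E\|$, and then $\|\Pi_\cG v\|\le1/2$.

Real and imaginary parts of admissible vectors are admissible. By Lemma~\ref{l:test}, $d(y)\le4\beta$ for all $y\in\cT$. If $\rho>2^{-21}/J$, this gives $\|\Pi_\cG^\perp\Pi_E\|\le8\sqrt2\beta<1/2$, and we are done.

In the main regime, it gives $d\le4\sqrt2\beta$ on the complex vectors in (a) and (b). Fix $\lambda\in\cD$ and drop it from the notation. By (a), $d(y_i)\le8\beta$, so
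$$\|D^{1/2}\Pi_\cG y_i\|\ge\sqrt{\eig_r(\Pi_ED\Pi_E)}-8\beta\qquad\text{for }i\le r.$$
The squares of the left sides sum to at most $\tr(\Pi_\cG D\Pi_\cG)$, which is at most $nJ$ by Lemma~\ref{l:dim}. Hence
\begin{equation}\label{e:eigD}
\eig_r(\Pi_ED\Pi_E)\le128\beta^2+2nJ/r.
\end{equation}
If $\dim E<r$, this holds trivially.

We transfer this bound to $X$. Put $\delta=128\rho^2/\beta^2+4\beta^2\le1/2$. As $\cU$ is split, $\|P-\Pi_E\|\le\delta$. For a unit vector $y\in E$, we also have
$$\tfrac14\|\Pi_E^\perp\phi y\|^2\le\|\phi y\|_Q^2\le\|y\|_Q^2\le128\rho^2.$$
So $\psi=\Pi_E^\perp\phi\Pi_E$ has norm at most $\sqrt{512}\,\rho\le\delta$. With $\phi_E=\Pi_E\phi\Pi_E$, these two bounds give $\|X-(\Pi_E-\phi_E\phi_E^*)\|\le4\delta$. The matrix $\Pi_E-\phi_E\phi_E^*$ has the same spectrum as $\Pi_E-\phi_E^*\phi_E=\Pi_ED\Pi_E+\psi^*\psi$. Therefore
\begin{equation}\label{e:eigX}
\eig_r(X)\le\eig_r(\Pi_ED\Pi_E)+5\delta.
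\end{equation}

By (b), the map $\Pi_\cG^\perp X^{1/2}$ has norm at most $12\beta$ on the span of each group. On the orthogonal complement of all the groups, its norm is at most $\sqrt{\eig_r(X)}$. Adding the squares and using \eqref{e:eigD} and \eqref{e:eigX},
$$\|\Pi_\cG^\perp X^{1/2}\|^2\le\frac{144\beta^2r}k+292\beta^2+\frac{2nJ}r+\frac{640\rho^2}{\beta^2}\le\frac1{512J},$$
since each of the four terms is at most $2^{-11}/J$. This holds for all $\lambda\in\cD$, so Lemma~\ref{l:kernel} gives $\|\Pi_\cG^\perp P^{1/2}\|^2\le1/8$. Finally $\Pi_E\preceq2P$, so $\|\Pi_\cG^\perp\Pi_E\|^2\le1/4$.
\end{proof}

\begin{lemma}\label{l:test}
Let $y$ be real and admissible. If $\textsc{Experiment}(y,1/8,\ell)$ is reliable and its record does not refute $Q$, then $d(y)\le4\beta$.
\end{lemma}
\begin{proof}
Let $\Delta=\|z-y\|$, so that $\|z\|\le\Delta+1$. By \eqref{e:track},
$$\Delta/\sqrt8\le\|z\|_Q+\|y\|_Q\le4\rho(\Delta+2)+\beta.$$
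Since $\rho\le\beta/100$ and $\beta\le1/25$, this gives $\Delta\le3.5\beta\le1$. By \eqref{e:dist} and Lemma~\ref{l:record}, $d(y)\le\Delta+\rho(\Delta+2)\le4\beta$.
\end{proof}

\subsection{Step 1: Few Directions at Each Frequency}
The next lemma is the reason that the robustness does not depend on $m$. The rank of $D_\lambda$ on $\cG$ can grow with the state dimension, but its trace cannot.

\begin{lemma}\label{l:dim}
For $0<|\lambda|<1$, we have $\tr(\Pi_\cG D_\lambda\Pi_\cG)\le n(1+2\ln\Lambda)\le nJ$.
\end{lemma}
\begin{proof}
Let $s_1\le\dots\le s_{n\ell}\le1$ be the singular values of $\phi_\lambda$ on $\cG$. The trace equals $\sum_i(1-s_i^2)$. Since $S$ is nilpotent, every eigenvalue of $\phi_\lambda$ is $-\bar\lambda$, and so $\prod_is_i=|\lambda|^{n\ell}$. We claim that $s_n\le\Lambda|\lambda|^\ell$. Granting this, $\prod_{i>n}s_i\ge\Lambda^{-n}$, and
$$\sum_i(1-s_i^2)\le n-\sum_{i>n}\ln s_i^2\le n+2n\ln\Lambda.$$

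The claim is trivial unless $\Lambda|\lambda|^\ell\le1$, which we now assume. Extend $S$, and with it $\phi_\lambda$, to contractions on square-summable signals indexed by all integers $t\le\ell$. The $m\times(m+n)$ matrix $R(\bar\lambda)$ has a kernel of dimension at least $n$. For $c$ in this kernel put $y_t=\bar\lambda^{\ell-t}c$. Then $Ry=0$ and $Sy=\bar\lambda y$, so $\phi_\lambda y=0$.

Write $y=y^-+y^+$, where $y^-$ lives on $t\le0$ and $y^+$ on $1\le t\le\ell$. We have $\|y^-\|=|\lambda|^\ell\|y\|$ and $\|Ry^+\|\le\kappa\|y^-\|$. By \eqref{e:dist}, the signal $g=\Pi_\cG y^+$ satisfies
$$\|g-y\|\le(1+\kappa\gamma)|\lambda|^\ell\|y\|\le\tfrac12\Lambda|\lambda|^\ell\|y\|.$$
Hence $\|g\|\ge\|y\|/2$, and the linear map $c\mapsto g$ is injective. On its image, a subspace of $\cG$ of dimension at least $n$, we have $\|\phi_\lambda g\|=\|\phi_\lambda(g-y)\|\le\Lambda|\lambda|^\ell\|g\|$. This proves the claim.
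\end{proof}

\subsection{Step 2: From Frequencies to All Signals}
The set $\cD$ has polynomially many points, but combining them loses only a factor $O(\sqrt J)$.

\begin{lemma}\label{l:kernel}
If $\|\Pi_\cG^\perp X_\lambda^{1/2}\|\le\tau$ for all $\lambda\in\cD$, then $\|\Pi_\cG^\perp P^{1/2}\|\le8\tau\sqrt J$.
\end{lemma}
\begin{proof}
Since $S^\ell=0$, we have $P=\sum_{t=0}^{\ell-1}S^tC^2(S^*)^t$. So it suffices to show that $d(\sum_tS^tCv_t)\le8\tau\sqrt J$ whenever $v_t\in\cU$ and $\sum_t\|v_t\|^2\le1$. By \eqref{e:X}, each $\lambda\in\cD$ of modulus $\vartheta=1-1/(4K)$ satisfies
\begin{equation}\label{e:res}
d\big((I-\lambda S)^{-1}Cc\big)\le2\tau\sqrt K\,\|c\|\qquad\text{for all }c.
\end{equation}
Taking $K=1$ and applying $I-\lambda S$ gives $d(Cv_0)\le4\tau\|v_0\|$.

Next suppose that $v_t=0$ outside one block $K\le t<2K$. Let $\omega=e^{2\pi\mathrm i/(4K)}$ and $\lambda_j=\vartheta\omega^j$. By the discrete Fourier transform, write $\vartheta^{-t}v_t=\sum_{j<4K}\omega^{jt}c_j$ for $0\le t<4K$. Since $\vartheta^t\ge1/2$ on the block, $\sum_j\|c_j\|^2\le\|v\|^2/K$. Put
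$$b_j=\sum_{t<2K}(\lambda_jS)^tCc_j=\big(I-(\lambda_jS)^{2K}\big)(I-\lambda_jS)^{-1}Cc_j.$$
By \eqref{e:res}, $\sum_jd(b_j)^2\le16\tau^2\|v\|^2$. For $0\le s<K$, the interval $[s,s+2K)$ contains the block and lies in $[0,4K)$. Therefore
$$(\vartheta S)^s\sum_j\omega^{js}b_j=\sum_{t=s}^{s+2K-1}S^tC\sum_j\lambda_j^tc_j=\sum_tS^tCv_t.$$
Apply $d^2$, average over $s<K$, and use Parseval's identity for the Hilbert seminorm $d$:
$$d\Big(\sum_tS^tCv_t\Big)^2\le\frac1K\sum_{s<4K}d\Big(\sum_j\omega^{js}b_j\Big)^2=4\sum_jd(b_j)^2\le64\tau^2\|v\|^2.$$
A general $v$ splits into at most $J$ pieces, namely $v_0$ and the dyadic blocks. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{The Lower Bound}
The hard instance has one useful input direction, hidden by a dead zone.

\begin{theorem}\label{thm:lower}
Let $m,n,p\ge1$, $\kappa\ge4$, $\gamma\ge2$ and $0\le\rho<1$. If a deterministic controller is $\rho$-robust with gain $\Gamma$ on all systems that satisfy Assumptions~\ref{a:size} and \ref{a:stab}, then
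$$\log_2\Gamma\ge\max\big\{n,\ \tfrac12e^{\rho^2n/11}\big\}-1.$$
\end{theorem}
\begin{proof}
Let $\mathbf e$ be the first basis vector of $\reals^m$ and let $b=2/\sqrt{\gamma^2-1}$. For a unit vector $v\in\reals^n$, take the system \eqref{e:lds} with $A=2\mathbf e\mathbf e^\top$ and $B=b\,\mathbf ev^\top$. Assumption~\ref{a:size} holds because $1+\sqrt{4+b^2}\le4$. The feedback $u_t=-(2/b)v\mathbf e^\top x_t$ gives $x_t=w_t$ and $\|z\|\le\gamma\|w\|$, so Assumption~\ref{a:stab} holds too. Let $w_1=\mathbf e$ and
$$w_{t+1}=-Bu_t\cdot\mathbf 1\big\{\|Bu_t\|\le(\rho/\gamma)\|u_t\|\big\}.$$
These perturbations satisfy \eqref{e:pert} with $W=1$.

Let $u_1,u_2,\dots$ be the answers of the controller to the states $x_t=2^{t-1}\mathbf e$. They do not depend on $v$. Let $T$ be the largest integer strictly below the maximum in the statement. We claim that some unit vector $v$ has
$$|\langle v,u_t\rangle|\le\tfrac{\sqrt3}4\rho\|u_t\|\qquad\text{for all }t\le T.$$
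If $T<n$, take $v$ orthogonal to these inputs. Otherwise take $v$ uniformly at random. For a unit vector $u$ and $0\le s<1$, the spherical cap bound \cite{B97} states that $\Pr[|\langle v,u\rangle|>s]\le2e^{-ns^2/2}$. So the probability of failure is at most $2Te^{-3\rho^2n/32}<1$.

Since $b\gamma\le4/\sqrt3$, the perturbation for this $v$ cancels each of the first $T$ inputs. Thus $x_{T+1}=2^T\mathbf e$, and $\Gamma\ge2^T$.
\end{proof}

Randomization does not avoid the doubly exponential term. Averaging over $v$ gives a fixed system and a fixed memoryless nonlinearity on which a randomized controller reaches $\|x_{T+1}\|=2^T$, for $T=\lfloor e^{\rho^2n/11}/4\rfloor$, with probability at least $1/2$.

\begin{corollary}
Fix $p\ge1$, $\kappa\ge4$ and $\gamma\ge2$. Let $\Gamma^\star$ be the infimum of the gains of deterministic controllers that are $\rho$-robust on all systems satisfying Assumptions~\ref{a:size} and \ref{a:stab}. Uniformly over $m\ge1$, $n\ge3$ and $0\le\rho\le10^{-4}$,
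$$\log_2\log_2\Gamma^\star=\Theta(\log n+\rho^2n).$$
\end{corollary}
\begin{proof}
With $\Lambda$ fixed, $\xi=O(\rho^2n)$ in both regimes of Theorem~\ref{thm:main}. The lower bound follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusions}
An unknown stabilizable system can be controlled efficiently under adversarial model error, with a robustness and a gain that do not depend on the state dimension. The dependence on the number of inputs is unavoidable, and we determined it up to constants in the second exponent. This gives the efficient controller for underactuated systems sought in \cite{CGHM21}, and shows in which sense dimension-free robustness is possible.

Three gaps remain. The upper bound stops at $\rho=10^{-4}$, whereas a known system allows every $\rho<1$. Our bound on $\log\Gamma$ is polynomial in $\kappa$ and $\gamma$, where a logarithmic dependence may be possible. Finally, we do not know whether the factor $\log^2\Lambda$ in the efficient margin is needed.

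\begin{thebibliography}{99}
\bibitem{ABHKS19} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{B97} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{B84} F.~F.~Bonsall. Boundedness of Hankel matrices. \emph{J. London Math. Soc.}, 1984.
\bibitem{CGHM21} X.~Chen, U.~Ghai, E.~Hazan and A.~Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
\bibitem{CH21} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{CP88} S.~J.~Cusumano and K.~Poolla. Adaptive control of uncertain systems: a new approach. \emph{American Control Conference}, 1988.
\bibitem{DMS84} S.~Demko, W.~F.~Moss and P.~W.~Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 1984.
\bibitem{GS90} T.~T.~Georgiou and M.~C.~Smith. Optimal robustness in the gap metric. \emph{IEEE Trans. Automat. Control}, 1990.
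\bibitem{HSK99} B.~Hassibi, A.~H.~Sayed and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem{HKS20} E.~Hazan, S.~Kakade and K.~Singh. The nonstochastic control problem. \emph{ALT}, 2020. arXiv:1911.12178.
\bibitem{H26} D.~Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
\bibitem{HLDY21} D.~Ho, H.~Le, J.~Doyle and Y.~Yue. Online robust control of nonlinear systems with large uncertainty. \emph{AISTATS}, 2021.
\bibitem{HWQ22} Y.~Hu, A.~Wierman and G.~Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. \emph{NeurIPS}, 2022.
\bibitem{KR24} O.~Kjellqvist and A.~Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.
\bibitem{N62} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
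\bibitem{R21} A.~Rantzer. Minimax adaptive control for a finite set of linear systems. \emph{L4DC}, 2021.
\bibitem{R26} A.~Rantzer. Minimax optimal dual control: the single input case. arXiv:2604.18550, 2026.
\bibitem{RVAS82} C.~Rohrs, L.~Valavani, M.~Athans and G.~Stein. Robustness of adaptive control algorithms in the presence of unmodeled dynamics. \emph{CDC}, 1982.
\bibitem{ST97} M.~G.~Safonov and T.-C.~Tsao. The unfalsified control concept and learning. \emph{IEEE Trans. Automat. Control}, 1997.
\bibitem{S20} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. \emph{NeurIPS}, 2020.
\bibitem{SSH20} M.~Simchowitz, K.~Singh and E.~Hazan. Improper learning for non-stochastic control. \emph{COLT}, 2020.
\bibitem{Z66} G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 1966.
\end{thebibliography}

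\end{document}
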